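# The Efficiency Bound for Clustered Observational Studies: Differential Selection Costs Units, Not Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment is assigned to clusters and units sort into clusters in response, the analyst must adjust for unit-level as well as cluster-level covariates. We determine how much precision this costs. For a general law of cluster sizes and covariates, and any positive bound on the intra-class correlation, we find the exact asymptotic minimax risk over all estimators and show that approximate balancing weights attain it. Under unrestricted dependence the bound has a closed form. It equals the bound for cluster-level adjustment alone exactly when a condition of Hall's type holds. Doubly robust propensity weighting is generally inefficient: its efficiency is at least $1-1/e$ when unit-level covariates are conditionally i.i.d., and can be arbitrarily small otherwise. For growing clusters we find the minimax rate over Hölder classes, and with it the cluster size needed for inference at the parametric rate. Above this threshold, one set of weights, computed without outcomes, is efficient for every intra-class correlation and every smooth random coefficient model.

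## 1 Introduction

In a clustered observational study (COS), schools, hospitals or other groups take up a treatment without randomization, and outcomes are recorded on their members (Page et al., 2020). The right adjustment set depends on how the members came to be there. If membership does not respond to treatment, cluster-level covariates suffice. If it does respond, as when families move to a school with a new curriculum, there is *differential selection*, and unit-level covariates are needed too (Ye et al., 2022). Clusters are usually scarce and units plentiful, so it matters which of the two the extra adjustment uses up.

Ben-Michael, Page and Keele (2023), henceforth BPK, proposed weights for this design that minimize covariate imbalance plus a random effects variance penalty. Their work leaves three questions open. First, their limit theorem assumes that the imbalance is negligible. It does not say when this is achievable, or whether another estimator is more precise. Second, they express the cost of unit-level adjustment through a design effect of the fitted weights, whose size is not determined. Third, they ask how to choose the hyperparameters, including the intra-class correlation (ICC), while keeping the weights independent of the outcomes.

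This article answers these questions. We first derive the efficiency bound for the COS design and prove that the BPK weights attain it, with negligible imbalance. With independent units, the efficient weights are the propensity odds. In a COS they generally are not, because the weight that a type of unit must carry can be shared out among the clusters that contain it. Under unrestricted dependence we solve this allocation problem explicitly. The solution shows that, when clusters overlap enough, differential selection costs no more than dividing the cluster size by a constant.

We then let the clusters grow. Take $m$ clusters of size $n$, with $p$ cluster-level covariates, $q$ unit-level covariates, and an outcome model of smoothness $s$. The best achievable imbalance has order $m^{-s/p}+(mn)^{-s/(p+q)}$. When this is $o(m^{-1/2})$, a change to the BPK penalty gives weights that match an oracle who knows the within-cluster covariance. No hyperparameter has to be estimated.

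Section 2 sets out the design. Section 3 derives the bound and its consequences. Section 4 treats large clusters, hyperparameters and inference. Section 5 works through two examples, and Section 6 concludes. All proofs are in the Supplement.

## 2 The COS Design

### 2.1 Notation

We observe $m$ control clusters and $m'$ treated clusters, with $m/m'$ bounded. Clusters are independent, and their covariates are identically distributed within each arm. A cluster has $N\ge1$ units, cluster-level covariates $W$, and unit-level covariates $X_1,\dots,X_N$. We write $Z_i=(W,X_i)$, which lies in a compact metric space $\mathcal Z=\mathcal W\times\mathcal X$. We also write $\mathbf Z=(Z_1,\dots,Z_N)$ and $g(\mathbf Z)=(g(Z_1),\dots,g(Z_N))$. The design $\mathcal D$ is the collection of all covariates in both arms.

Expectations involving a single cluster refer to a control cluster, and $\mathbb P_m$ is the average over the control clusters $\ell=1,\dots,m$. Let $\hat Q$ be the empirical distribution of $Z$ over the treated units, and let $Q$ be its population counterpart. We write $Qg=\int g\,dQ$. Let $\nu(B)=E\sum_i1\{Z_i\in B\}$. We assume throughout that $Q$ is absolutely continuous with respect to $\nu$, and define
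$$
r=\frac{dQ}{d\nu},\qquad R=\frac{dQ_W}{dP_W}.
$$
Here $Q_W$ is the $W$-marginal of $Q$, and $P_W$ is the law of $W$ in a control cluster. The function $r$ is proportional to the odds of the unit-level propensity score, and $R$ is its cluster-level analog.

### 2.2 Estimand and assumptions

**Assumption 1.** Control outcomes satisfy $Y_{\ell i}=f(Z_{\ell i})+\varepsilon_{\ell i}$. The function $f$ lies in $\mathcal M=\{\text{constant}+g:\|g\|\le1\}$, for a norm specified below. Given $\mathcal D$, the vectors $\varepsilon_\ell$ are independent and have mean zero.

The mean-zero condition is the one that underlies the design-conditional bias formula of BPK. It requires that peers' covariates affect a unit's mean outcome only through $W$ (cf. Pepe and Anderson, 1994). The gains over propensity weighting found below rely on it. The unit radius of $\mathcal M$ is a choice of scale.

As in the limit theorem of BPK, the estimand is
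$$
\tilde\mu_0=\hat Qf .
$$
Under the ignorability conditions of Ye et al. (2022), this is the expected control outcome of the treated units. Subtracting an estimate of it from the treated mean estimates the effect on the treated. Treated outcomes are unrestricted, so we call any function of $\mathcal D$ and the control outcomes an *estimator*.

For $\rho\in[0,1]$, let $\mathcal E_\rho$ be the set of error laws in Assumption 1 that satisfy
$$
\operatorname{Var}(\varepsilon_{\ell i}\mid\mathcal D)\le\sigma^2,\qquad |\operatorname{Cov}(\varepsilon_{\ell i},\varepsilon_{\ell j}\mid\mathcal D)|\le\rho\sigma^2\quad(i\ne j).
$$
This set contains the random effects model with ICC $\rho$. The choice $\rho=1$ leaves dependence within clusters unrestricted. We consider the ordinary and the design-conditional worst-case risks,
$$
\mathcal R(\hat\mu)=\sup_{\mathcal M,\,\mathcal E_\rho}E(\hat\mu-\tilde\mu_0)^2\ \le\ \bar{\mathcal R}(\hat\mu)=E\sup_{\mathcal M,\,\mathcal E_\rho}E\{(\hat\mu-\tilde\mu_0)^2\mid\mathcal D\}.
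$$

## 3 The Efficiency Bound for the COS Design

For independent units, the efficiency bound is due to Hahn (1998). Hirshberg et al. (2019) and Hirshberg and Wager (2021) show that minimax balancing weights attain it over kernel classes and, with augmentation, over Donsker classes. For a fixed design and known Gaussian errors, minimax linear estimators are within a constant factor of optimal (Donoho, 1994; Armstrong and Kolesár, 2021).

Correlation within clusters is known to be exploitable. Wang et al. (2005) use it in partially linear models. Park and Kang (2021) use it to improve doubly robust estimators when treatment varies within clusters. Young and Bühlmann (2025) use it in random forests under covariate shift. The random effects penalty also appears in Rubinstein et al. (2022). To our knowledge, earlier work does not give the minimax risk in the COS design or the cost of differential selection.

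### 3.1 Adjusting for cluster- and unit-level covariates

For weights $\gamma$ that depend on the design, put
$$
\hat\mu(\gamma)=\frac1m\sum_{\ell,i}\gamma_{\ell i}Y_{\ell i},\qquad Q_\gamma=\frac1m\sum_{\ell,i}\gamma_{\ell i}\delta_{Z_{\ell i}},\qquad \operatorname{imb}(\gamma)=\sup_{\|g\|\le1}|Q_\gamma g-\hat Qg|.
$$
Let $\Gamma_\ell=\sum_i\gamma_{\ell i}$ be the total weight on cluster $\ell$. Weights are *feasible* if they are nonnegative and $\mathbb P_m\Gamma=1$. With $|\cdot|$ the Euclidean norm, define
$$
\|a\|_\rho^2=(1-\rho)|a|^2+\rho\Big(\sum_i|a_i|\Big)^2 .
$$
For feasible weights, the worst case in $\mathcal E_\rho$ is the random effects model. Therefore
$$
m\bar{\mathcal R}(\hat\mu(\gamma))=E\big\{m\operatorname{imb}(\gamma)^2+\sigma^2\,\mathbb P_m\|\gamma\|_\rho^2\big\}.\tag{1}
$$
After rescaling, the nonnegative BPK weights $\hat\gamma$ solve
$$
\min_{\gamma\text{ feasible}}\ m\operatorname{imb}(\gamma)^2+\lambda\,\mathbb P_m\|\gamma\|_\rho^2,\tag{2}
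$$
where $\lambda>0$ is their noise-to-signal hyperparameter.

The bound comes from a population version of (2). A *balancing rule* is a measurable map $\mathbf Z\mapsto\gamma(\mathbf Z)\in[0,\infty)^N$ such that $E\sum_i\gamma_i1\{Z_i\in B\}=Q(B)$ for every Borel set $B$. One such rule is $r(\mathbf Z)$. In other rules, a unit's weight depends on who else is in its cluster. Define
$$
V_\rho=\inf\big\{E\|\gamma(\mathbf Z)\|_\rho^2:\ \gamma\text{ is a balancing rule}\big\}.
$$

**Assumption 2.** The two cluster laws do not change with $m$, and $N$ has finite variance in both. The norm $\|\cdot\|$ is that of a reproducing kernel Hilbert space $\mathcal H$ that has a continuous kernel and is dense in $C(\mathcal Z)$.

We maintain Assumptions 1 and 2 for the rest of this section. They place no smoothness condition on the propensity score. Covariates may be arbitrarily dependent within clusters, and $W$ may include $N$ and summaries of the $X_i$.

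**Theorem 1.** *Let $0<\rho\le1$.*

*(a) Every sequence of estimators satisfies $\liminf m\mathcal R(\hat\mu)\ge\sigma^2V_\rho$, including when $V_\rho=\infty$.*

*(b) If $V_\rho<\infty$, then for every fixed $\lambda>0$,*
$$
m\bar{\mathcal R}(\hat\mu(\hat\gamma))\to\sigma^2V_\rho\qquad\text{and}\qquad mE\operatorname{imb}(\hat\gamma)^2\to0 .
$$

The minimax risk is thus asymptotic to $\sigma^2V_\rho/m$ in both senses. Negative weights, outcome modeling and nonlinear methods cannot improve on (2), and $\lambda$ has no first-order effect. The lower bound is local: its proof uses Gaussian errors and an arbitrarily small ball of regression functions.

### 3.2 What does differential selection cost?

If only $W$ had to be balanced, the bound at $\rho=1$ would be
$$
V^{\rm clus}=E\,R(W)^2 .
$$
Every balancing rule has $E(\Gamma\mid W)=R(W)$, so $V_1\ge V^{\rm clus}$. The gap is governed by the *hitting probabilities*
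$$
T(B)=P(Z_i\in B\text{ for some }i).
$$

**Theorem 2.** *(a) With the supremum taken over Borel sets,*
$$
V_1=2\int_0^\infty\sup_B\,\{Q(B)-t\,T(B)\}\,dt .\tag{3}
$$
*If $V_1<\infty$, an optimal rule minimizes $E\Phi(\Gamma)$ over balancing rules for every convex $\Phi:\mathbb R\to\mathbb R$ at once.*

*(b) Suppose $V^{\rm clus}<\infty$. Then $V_1=V^{\rm clus}$ if and only if*
$$
Q(B)\le E\big[R(W)\,1\{Z_i\in B\text{ for some }i\}\big]\quad\text{for every Borel set }B.\tag{4}
$$

With one unit per cluster, (3) reduces to the familiar second moment of the density ratio. With more units, what matters is how many clusters contain a given type of unit, rather than how many such units there are.

Condition (4) has the form of Hall's marriage condition, as it appears for random sets in Artstein (1983) and for auctions in Border (1991). The simultaneous optimality in (a) parallels results of Huber and Strassen (1973) and Fujishige (1980).

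Theorem 2 also controls the bound at every smaller ICC.

**Corollary 1.** *Suppose that every control cluster has $n$ units, exchangeable given $W$, and that $V^{\rm clus}<\infty$.*

*(a) If (4) holds when clusters are cut to their first $n_0\le n$ units, then for every $\rho$,*
$$
\Big(\rho+\frac{1-\rho}{n}\Big)V^{\rm clus}\ \le\ V_\rho\ \le\ \Big(\rho+\frac{1-\rho}{\lfloor n/n_0\rfloor}\Big)V^{\rm clus}.
$$

*(b) Suppose that, given $W$ and a latent distribution $\Pi$, the $X_i$ are i.i.d. from $\Pi$, with $1/M\le dQ(\cdot\mid W)/d\Pi\le M$. Then the hypothesis of (a) holds whenever*
$$
n_0\ge\frac{\log(M+1)}{\log(1+1/M)} .
$$
*No smaller $n_0$ works for all such laws.*

The left side in (a) is the bound for cluster-level adjustment alone. The right side is the same bound with the same number of clusters and fewer units in each. For $M=2$, $3$ and $10$, we may take $n_0=3$, $5$ and $26$.

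### 3.3 When should we weight by the propensity score?

With both nuisance functions known, the doubly robust estimator is $\hat Qf+\mathbb P_m\sum_ir(Z_i)\{Y_i-f(Z_i)\}$. Its worst-case risk is $\sigma^2V^{\rm ipw}_\rho/m$, where $V^{\rm ipw}_\rho=E\|r(\mathbf Z)\|_\rho^2$. The worst case is again the random effects model, so the comparisons below also hold in that model.

**Theorem 3.** *Let $0<\rho\le1$ and $V^{\rm ipw}_\rho<\infty$.*

*(a) We have $V^{\rm ipw}_\rho=V_\rho$ if and only if there is a function $\phi$ such that, almost surely, $\sum_jr(Z_j)=\phi(Z_i)$ for every $i$ with $r(Z_i)>0$. When this fails, no single sequence of feasible weights has $m\bar{\mathcal R}\to\sigma^2V_\rho$ for all $\rho\in(0,1)$.*

*(b) If $N$ is a function of $W$ and the $X_i$ are i.i.d. given $W$, then*
$$
V_\rho\ge(1-1/e)\,V^{\rm ipw}_\rho .
$$
*At $\rho=1$ the constant is best possible.*

*(c) For every $n$ there is a law with clusters of size $n$ for which $V^{\rm ipw}_\rho/V_\rho=(\Delta+1)^2/(4\Delta)$, where $\Delta=1+(n-1)\rho$.*

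Consider the setting of (b) with $N\ge2$. There $\sum_{j\ge2}r(Z_j)$ is independent of $X_1$ given $W$, so the condition in (a) forces $r$ to depend on $w$ alone. Propensity weighting is then efficient exactly when the two arms have the same distribution of $X$ given $W$.

The constant in (b) is familiar from the correlation gap in stochastic optimization (Agrawal et al., 2012). Here it arises from an $L^2$ maximal inequality. Part (c) shows that the loss is unbounded when clusters differ in composition in ways that $W$ does not record.

## 4 Large Clusters and Inference

### 4.1 How large must the clusters be?

We now let the cluster size vary with $m$. We also allow model classes that are too large to be kernel or Donsker classes. The next assumption replaces Assumption 2.

**Assumption 3.** Let $\mathcal W=[0,1]^p$ and $\mathcal X=[0,1]^q$ with $p,q\ge1$, and put $d=p+q$. The norm $\|\cdot\|$ is the Hölder norm of order $s>0$. In each arm, a cluster draws $W$ and an unobserved density $\pi$ on $\mathcal X$. Given $(W,\pi)$, it has $n$ units drawn independently from $\pi$. Both $\pi$ and the density of $W$ take values in $[1/L,L]$, where $L\ge2$.

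The densities need not be smooth, and the law of $(W,\pi)$ may differ between the arms. Define
$$
h=\max\{m^{-1/p},\,(mn)^{-1/d}\}.
$$

**Theorem 4.** *Under Assumptions 1 and 3, the following hold with positive constants that do not depend on $m$, $n$, $\rho\in[0,1]$ or the design law.*

*(a) For every design law,*
$$
c\Big(\frac{\rho+1/n}{m}+h^{2s}\Big)\le\inf_{\hat\mu}\bar{\mathcal R}(\hat\mu)\le\bar{\mathcal R}(\hat\mu(\hat\gamma))\le C\Big(\frac{\rho+1/n}{m}+h^{2s}\Big).
$$
*Moreover, all feasible weights have $E\operatorname{imb}(\gamma)^2\ge ch^{2s}$.*

*(b) For every $\epsilon>0$, with the supremum taken over design laws that satisfy Assumption 3,*
$$
\inf_{\hat\mu}\,\sup\,\mathcal R(\hat\mu)\ge c_\epsilon\Big(\frac{\rho+1/n}{m}+h^{2s(1+\epsilon)}\Big).
$$

By (a), design-conditional risk $O(1/m)$ is possible if and only if $s\ge p/2$ and $n\gtrsim m^{d/(2s)-1}$. By (b), these exponents cannot be improved for the ordinary risk either. Negligible imbalance, $mE\operatorname{imb}^2\to0$, requires $mh^{2s}\to0$, that is,
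$$
s>p/2\qquad\text{and}\qquad n\big/m^{d/(2s)-1}\to\infty .\tag{5}
$$
Larger clusters can therefore make up for any number of unit-level covariates, but not for too many cluster-level covariates. For example, with $p=q=3$ and $s=2$ the class is not Donsker, yet (5) asks only that $n/\sqrt m\to\infty$.

### 4.2 Hyperparameter selection

For a fixed cluster law, Theorem 3(a) shows that outcome-free weights generally cannot be efficient for every ICC. With growing clusters they can be, and they can adapt to much more than the ICC.

Fix any continuous kernel $k$ on $\mathcal X$ whose Hilbert space $\mathcal K$ is dense in $C(\mathcal X)$, such as a Gaussian kernel. Fix any $\lambda>0$, and let $\check\gamma$ solve the convex problem
$$
\min_{\gamma\text{ feasible}}\ m\operatorname{imb}(\gamma)^2+\lambda\,\mathbb P_m\Big\{|\gamma|^2+\sum_{i,j}\gamma_i\gamma_j\,k(X_i,X_j)\Big\}.\tag{6}
$$
The BPK penalty corresponds to a constant $k$.

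We let the true errors have covariance
$$
\operatorname{Cov}(\varepsilon_i,\varepsilon_j\mid\mathcal D)=K(W,X_i,X_j)+\varsigma^2(Z_i)\,1\{i=j\}.\tag{7}
$$
Here $K$ is continuous, each $K(w,\cdot,\cdot)$ is positive semidefinite, and $\varsigma$ is bounded. This covers random intercepts, random slopes and cluster-specific random curves, with variances that may depend on $W$. The kernels $K$ and $k$ need not be related. Put
$$
V(K)=E\Big[R(W)^2\iint K(W,x,x')\,Q(dx\mid W)\,Q(dx'\mid W)\Big].
$$

**Theorem 5.** *Suppose that Assumptions 1 and 3 hold, that the laws of $(W,\pi)$ are fixed, that $n\to\infty$ as $m\to\infty$, and that (5) holds.*

*(a) We have $mE\operatorname{imb}(\check\gamma)^2\to0$. For every covariance of the form (7),*
$$
m\sup_{f\in\mathcal M}E\{\hat\mu(\check\gamma)-\tilde\mu_0\}^2\to V(K).
$$

*(b) Suppose that the errors are Gaussian with covariance (7), and that $\sup_{x'}\|K(\cdot,\cdot,x')\|<\infty$. Then every sequence of estimators, even one that uses $K$, $\varsigma$ and the design law, satisfies*
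$$
\liminf\ m\sup_{f\in\mathcal M}E(\hat\mu-\tilde\mu_0)^2\ge V(K).
$$

The bound $V(K)$ does not involve the composition of the control clusters. It is the variance we would have if each of them already had the treated composition $Q(\cdot\mid W)$. Differential selection thus has no first-order cost. Taking $K\equiv\rho\sigma^2$ shows that the same weights attain the minimax value $\rho\sigma^2V^{\rm clus}$ for every ICC $\rho>0$.

The reason is that (6) reweights *each* control cluster to the treated composition, much as in direct standardization (Keele et al., 2023). By convexity, this allocation is the best one for all covariances simultaneously.

### 4.3 Variance estimation and confidence intervals

Let $\gamma=\hat\gamma$ in the setting of Theorem 1(b), or $\gamma=\check\gamma$ in the setting of Theorem 5. Given an estimate $\hat f$, define
$$
v=\mathbb P_m\operatorname{Var}(\gamma^\top\varepsilon\mid\mathcal D),\qquad \hat v=\mathbb P_m\Big[\sum_i\gamma_i\{Y_i-\hat f(Z_i)\}\Big]^2 .
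$$
The quantity $\hat v/m$ is the plug-in variance estimator of BPK.

**Corollary 2.** *Suppose that $E(\varepsilon_{\ell i}^4\mid\mathcal D)$ is uniformly bounded, that $1/v=O_p(1)$, and that $\sup|\hat f-f|=o_p(1)$. Then*
$$
\sqrt{m/\hat v}\ \{\hat\mu(\gamma)-\tilde\mu_0\}\Rightarrow N(0,1).
$$

This needs neither an assumption on the achieved imbalance nor sample splitting.

## 5 Examples

**Independent units.** Suppose that the only covariate is a binary attribute. Its prevalence is $3/4$ among treated units and, independently across units, $1/4$ among controls. A control cluster contains the attribute with probability $T=1-(3/4)^n$. Formula (3) gives
$$
V_1=\frac{9}{16T}+\frac{1}{16(1-T)}
$$
when $T<3/4$, and $V_1=1$ otherwise. Propensity weighting has $V_1^{\rm ipw}=1+4/(3n)$.

| Cluster size $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Efficiency bound $V_1$ | 2.33 | 1.40 | 1.12 | 1.02 | 1 |
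| Propensity weighting $V_1^{\rm ipw}$ | 2.33 | 1.67 | 1.44 | 1.33 | 1.27 |

With five units per cluster, the worst-case cost of adjustment is exactly zero.

**Segregated clusters.** Now let the treated prevalence be $0.8$. Let the control prevalence be $0.05$ in nine tenths of the clusters and $0.55$ in the rest. As $n$ grows, propensity weighting gives the two kinds of cluster total weights $11/18$ and $9/2$, so $V_\rho^{\rm ipw}\to(85/36)\rho\approx2.36\rho$. By Corollary 1, $V_\rho\to\rho$. With large clusters and any positive ICC, the doubly robust estimator therefore needs more than twice as many clusters as the balancing weights.

## 6 Conclusion

We have found the efficiency bound for the COS design and shown that balancing weights attain it, while propensity weighting generally does not. The cost of differential selection is set by how widely each type of unit is spread across the control clusters. It vanishes as overlapping clusters grow, and one outcome-free set of weights is then efficient across covariance models.

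Three limitations point to further work. Our results concern $\tilde\mu_0$, whereas population estimands also carry sampling error from the treated covariates. The results for growing clusters assume a common cluster size and overlap within every cluster. Finally, Theorem 4 gives the exact rate for the design-conditional risk, but only the exponent for the ordinary risk.

---

# Supplement: Proofs and derivations

Throughout, $\|\cdot\|_*$ is the norm dual to $\|\cdot\|_\rho$. Since $\|a\|_\rho\ge|a|$, we have $\|a\|_*\le|a|$. Constants $c$ and $C$ may change from line to line.

## A Three lemmas

**Lemma 1 (duality).** *Under Assumption 2, for $\rho>0$ and with the convention $0/0=0$,*
$$
V_\rho=\sup_{g\in C(\mathcal Z)}\frac{(Qg)^2}{E\|g(\mathbf Z)\|_*^2}.
$$
*The supremum may be restricted to $\mathcal H$. If $V_\rho<\infty$, some balancing rule attains it.*

*Proof.* Call the supremum $S$. Any rule has $Qg=E\gamma^\top g(\mathbf Z)$, so $S\le V_\rho$ by Cauchy–Schwarz.

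Suppose $S<\infty$. Consider the space of maps $\mathbf Z\mapsto a(\mathbf Z)\in\mathbb R^N$ with norm $(E\|a\|_*^2)^{1/2}$. It is an $\ell^2$-sum, over the values of $N$, of $L^2$ spaces with finite-dimensional range. Its dual is therefore the corresponding space for $\|\cdot\|_\rho$.

The functional $g(\mathbf Z)\mapsto Qg$ is well defined on a subspace, because $Q\ll\nu$, and it has norm $\sqrt S$. By Hahn–Banach there is a possibly signed $\gamma$ with $E\|\gamma\|_\rho^2=S$ and $E\gamma^\top g(\mathbf Z)=Qg$ for all continuous $g$. Hence $E\sum_i\gamma_i\delta_{Z_i}=Q$ as finite measures.

The positive parts induce a measure $Q^+=E\sum_i\gamma_i^+\delta_{Z_i}\ge Q$. Then $\gamma_i^+\cdot(dQ/dQ^+)(Z_i)$ is a balancing rule, and it is at most $|\gamma_i|$ in each coordinate. So $V_\rho\le S$, and this rule attains $V_\rho$.

Finally, $E\|g(\mathbf Z)\|_*^2\le EN\sup g^2$. The numerator and denominator are thus continuous in the uniform norm, and $\mathcal H$ is dense. ∎

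**Lemma 2 (information inequality).** *Fix the design and a function $g$. Suppose that $g(\mathbf Z_\ell)=S_\ell u_\ell$ for matrices $S_\ell$ and vectors $u_\ell$. Let $\varepsilon_\ell\sim N(0,S_\ell S_\ell^\top)$ and $f=\theta g$. Under the cosine-squared prior for $\theta$ on $[-\delta,\delta]$, every estimator of $\tilde\mu_0$ has Bayes risk at least*
$$
\frac{(\hat Qg)^2}{\sum_\ell|u_\ell|^2+10/\delta^2}.
$$
*Moreover, $S_\ell$ and $u_\ell$ can be chosen so that the errors lie in $\mathcal E_\rho$ and $|u_\ell|=\|g(\mathbf Z_\ell)\|_*/\sigma$.*

*Proof.* The outcomes can be generated as $S_\ell\xi_\ell$, with independent $\xi_\ell\sim N(\theta u_\ell,I)$. The $\xi_\ell$ carry Fisher information $\sum_\ell|u_\ell|^2$, and the prior has information less than $10/\delta^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\theta$ below by the reciprocal of the sum of the two. Since $\tilde\mu_0=\theta\hat Qg$, the first claim follows.

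For the second claim, the map $a\mapsto(\sqrt{1-\rho}\,a,\sqrt\rho\,a)$ embeds $\|\cdot\|_\rho$ isometrically in the $\ell^2$-sum of $\ell^2$ and $\ell^1$. Extending the functional $a\mapsto a^\top g(\mathbf Z)$ by Hahn–Banach gives
$$
g(\mathbf Z)=\sqrt{1-\rho}\,u+\sqrt\rho\,t\,\omega,\qquad\omega\in[-1,1]^N,\qquad|u|^2+t^2=\|g(\mathbf Z)\|_*^2 .
$$
Taking the extension of least Euclidean norm makes this choice measurable. Set $S_\ell=\sigma[\sqrt{1-\rho}\,I,\ \sqrt\rho\,\omega]$ and $u_\ell=(u,t)/\sigma$. The covariance $\sigma^2\{(1-\rho)I+\rho\,\omega\omega^\top\}$ is allowed in $\mathcal E_\rho$. ∎

**Lemma 3 (stability).** *Under Assumption 2, let $\rho>0$ and $V_\rho<\infty$, and let $\gamma^*$ be an optimal rule. Suppose that feasible weights $\gamma$ satisfy, for some $\lambda>0$,*
$$
\limsup E\{m\operatorname{imb}(\gamma)^2+\lambda\,\mathbb P_m\|\gamma\|_\rho^2\}\le\lambda V_\rho .\tag{8}
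$$
*Then $mE\operatorname{imb}(\gamma)^2\to0$ and $E\,\mathbb P_m\|\gamma\|_\rho^2\to V_\rho$. In addition,*
$$
\mathbb P_m\{(1-\rho)|\gamma-\gamma^*|^2+\rho(\Gamma-\Gamma^*)^2\}=o_p(1).\tag{9}
$$

*Proof.* Any weights $\gamma'$ satisfy $(Q_{\gamma'}g)^2\le\mathbb P_m\|\gamma'\|_\rho^2\cdot\mathbb P_m\|g(\mathbf Z)\|_*^2$. Suppose that $Q_{\gamma'}g\to Qg$ in probability for each $g\in\mathcal H$. The law of large numbers and Lemma 1 then give
$$
\mathbb P_m\|\gamma'\|_\rho^2\ge V_\rho-o_p(1).\tag{10}
$$

By (8), $\operatorname{imb}(\gamma)=o_p(1)$, so (10) applies to $\gamma$. By bounded convergence, $E(V_\rho-\mathbb P_m\|\gamma\|_\rho^2)_+\to0$. Together with (8), this shows that $mE\operatorname{imb}(\gamma)^2\to0$ and that $\mathbb P_m\|\gamma\|_\rho^2\to V_\rho$ in $L^1$.

On nonnegative vectors, $\|\cdot\|_\rho^2$ agrees with a quadratic form. By the parallelogram law, the left side of (9) equals
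$$
2\,\mathbb P_m\|\gamma\|_\rho^2+2\,\mathbb P_m\|\gamma^*\|_\rho^2-4\,\mathbb P_m\|(\gamma+\gamma^*)/2\|_\rho^2 .
$$
The first two averages converge to $V_\rho$, and (10) applies to the midpoint. ∎

## B Proofs for Section 3

**Proof of Theorem 1.** (a) Fix $g\in\mathcal H$ with $Qg\ne0$, and fix $0<\delta\le1/\|g\|$. The prior in Lemma 2 does not depend on the design. Averaging over the design therefore gives
$$
m\mathcal R(\hat\mu)\ge E\,\frac{(\hat Qg)^2}{\mathbb P_m\|g(\mathbf Z)\|_*^2/\sigma^2+10/(m\delta^2)} .
$$
By Fatou's lemma, the lower limit is at least $\sigma^2(Qg)^2/E\|g(\mathbf Z)\|_*^2$. Now take the supremum over $g$ and use Lemma 1.

(b) By (1) and Lemma 3, it suffices to verify (8) for $\hat\gamma$. We compare $\hat\gamma$ with a post-stratified version of an optimal rule $\gamma^*$. Note that $E\Gamma^{*2}\le V_\rho/\rho<\infty$.

Let $\psi:\mathcal Z\to\mathcal H$ be the feature map, so that $\operatorname{imb}(\gamma)=\|(Q_\gamma-\hat Q)\psi\|$. Fix $\eta\in(0,1)$. Partition $\mathcal Z$ into Borel cells $B_1,\dots,B_J$ whose images under $\psi$ have diameter at most $\eta$. Cells with $Q(B_j)=0$ almost surely receive no mass from $\hat Q$ or $Q_{\gamma^*}$, and we discard them. Put
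$$
\psi_j=1_{B_j}\{\psi-Q(\psi\mid B_j)\},\qquad \psi^\perp=\sum_j\psi_j,\qquad b_j=\frac{\hat Q(B_j)}{Q_{\gamma^*}(B_j)} .
$$

Let $\Omega$ be the event that $|b_j-1|\le\eta/J$ for all $j$. For a mean $\bar\xi$ of $m$ i.i.d. variables with finite variance, $m(\bar\xi-E\xi)^2$ is uniformly integrable. Hence $P(|\bar\xi-E\xi|>x)=o(1/m)$ for each $x>0$. Each $b_j$ is a function of three such means, and this function is continuous and equal to one at their expectations. So $P(\Omega^c)=o(1/m)$.

Off $\Omega$, give each unit the weight $1/N_\ell$. The objective in (2) is then $O(m)$, so this event contributes $o(1)$ to its expectation.

On $\Omega$, let $\tilde\gamma=b_j\gamma^*$ for the units in $B_j$. These weights are feasible, they satisfy $\tilde\gamma\le(1+\eta)\gamma^*$, and they balance each cell exactly. Therefore
$$
\operatorname{imb}(\tilde\gamma)=\|(Q_{\tilde\gamma}-\hat Q)\psi^\perp\|\le\|Q_{\gamma^*}\psi^\perp\|+\|\hat Q\psi^\perp\|+\frac1J\sum_j\|Q_{\gamma^*}\psi_j\| .
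$$
Each of $Q_{\gamma^*}\psi^\perp$ and $Q_{\gamma^*}\psi_j$ is a mean of $m$ centered i.i.d. vectors of norm at most $\eta\Gamma^*$. There are at least $m'$ treated units, so $\|\hat Q\psi^\perp\|$ is at most the norm of a mean of $m'$ centered i.i.d. vectors of norm at most $\eta N$. Thus $mE[1_\Omega\operatorname{imb}(\tilde\gamma)^2]\le C\eta^2$, with $C$ free of $\eta$.

The expected minimum in (2) is therefore at most $C\eta^2+\lambda(1+\eta)^2V_\rho+o(1)$. Letting $\eta\to0$ gives (8). ∎

**Proof of Theorem 2.** (a) Let $H(t)=\sup_B\{Q(B)-tT(B)\}$. For any rule and any $B$,
$$
Q(B)\le E[\Gamma\,1\{Z_i\in B\text{ for some }i\}]\le tT(B)+E(\Gamma-t)_+ .\tag{11}
$$
So $E(\Gamma-t)_+\ge H(t)$, and $E\Gamma^2=2\int_0^\infty E(\Gamma-t)_+\,dt\ge2\int_0^\infty H$.

For the reverse inequality, note that at $\rho=1$ the dual norm is the maximum norm. In Lemma 1 we may replace $g$ by $|g|$ and optimize over its scale. This gives
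$$
V_1=\sup_{g\ge0}\big\{2Qg-E\max_ig(Z_i)^2\big\}=\sup_{g\ge0}\ 2\int_0^\infty\{Q(g>t)-tT(g>t)\}\,dt\le2\int_0^\infty H ,
$$
which proves (3).

If $V_1<\infty$, an optimal rule must have $E(\Gamma^*-t)_+=H(t)$ for almost every $t\ge0$. Both sides are Lipschitz in $t$, so this holds for every $t\ge0$. Hence $E(\Gamma^*-t)_+\le E(\Gamma-t)_+$ for every rule. All rules have $E\Gamma=1$, so $\Gamma^*$ is smallest in the convex order.

(b) If (4) holds, then $H(t)\le E\{R(W)-t\}_+$, and (3) gives $V_1\le V^{\rm clus}$. Conversely, suppose $V_1=V^{\rm clus}$. Since $E(\Gamma^*\mid W)=R(W)$, an optimal rule has $\Gamma^*=R(W)$ almost surely. The first inequality in (11) is then (4). ∎

**Proof of Corollary 1.** (a) The lower bound follows from $|\gamma|^2\ge\Gamma^2/n$ and $E\Gamma^2\ge V^{\rm clus}$.

For the upper bound, the preceding proof gives a rule for $n_0$ units with total weight $R(W)$. Apply it to each of $b=\lfloor n/n_0\rfloor$ disjoint blocks of units, and divide by $b$. By exchangeability the result is a balancing rule. It has $\Gamma=R(W)$ and $|\gamma|^2\le R(W)^2/b$.

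(b) Let $B_W$ be the section of $B$ at $W$, and let $t=\Pi(B_W)$. The bounds on the density ratio give
$$
Q(B_W\mid W)\le\min\{Mt,\ 1-(1-t)/M\}.
$$
The right side is the piecewise linear function through $(0,0)$, $(\frac1{M+1},\frac M{M+1})$ and $(1,1)$. The concave function $1-(1-t)^{n_0}$ lies above it if and only if $\{M/(M+1)\}^{n_0}\le1/(M+1)$. This is the stated condition on $n_0$. Multiplying by $R(W)$ and taking expectations gives (4).

For sharpness, take a binary covariate with prevalence $1/(M+1)$ among controls and $M/(M+1)$ among the treated. It violates (4) for any smaller $n_0$. ∎

**Proof of Theorem 3.** Write $\xi=\sum_jr(Z_j)$. Every rule satisfies $E\gamma^\top r(\mathbf Z)=Qr=E|r(\mathbf Z)|^2$, so
$$
E|\gamma|^2=E|r(\mathbf Z)|^2+E|\gamma-r(\mathbf Z)|^2 .\tag{12}
$$

(a) Suppose that $\phi$ exists. Every rule vanishes on units with $r(Z_i)=0$, so $E\Gamma\xi=Q\phi=E\xi^2$. Thus $E\Gamma^2\ge E\xi^2$. With (12), this shows that $r(\mathbf Z)$ is optimal.

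Conversely, suppose that $r(\mathbf Z)$ is optimal. Define a probability law on clusters with one marked unit by $\tilde Eu=E\sum_ir(Z_i)u_i(\mathbf Z)$. Let $Z$ denote the covariates of the marked unit. For bounded $u$, put $\bar u=u-\tilde E(u\mid Z)$. Then $r(Z_i)(1+t\bar u_i)$ is a balancing rule for all small $|t|$. The derivative of its cost at $t=0$ must vanish, so
$$
0=\tilde E\big[\{(1-\rho)r(Z)+\rho\xi\}\,\bar u\big]=\rho\,\tilde E\big[\{\xi-\tilde E(\xi\mid Z)\}\,u\big].
$$
Since $u$ is arbitrary, $\phi(Z)=\tilde E(\xi\mid Z)$ has the required property.

Finally, suppose that one sequence of feasible weights attains the bound for all $\rho\in(0,1)$. By (1), Lemma 3 applies with $\lambda=\sigma^2$ for each such $\rho$. By (9), the optimal rules for different $\rho$ then coincide almost surely. Call the common rule $\gamma^*$. Letting $\rho\to0$ in $E\|\gamma^*\|_\rho^2\le V_\rho^{\rm ipw}$ and using (12) gives $\gamma^*=r(\mathbf Z)$. So $\phi$ exists.

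(b) Let $\kappa=e/(e-1)$, $\phi(Z_i)=E(\xi\mid Z_i)$ and $G=\max_i\phi(Z_i)$. For any rule,
$$
E\xi^2=Q\phi=E\sum_i\gamma_i\phi(Z_i)\le E\Gamma G .
$$
We claim the maximal inequality
$$
EG^2\le\kappa\,E\xi^2 .\tag{13}
$$
Given (13), Cauchy–Schwarz yields $E\xi^2\le\kappa E\Gamma^2$. With (12), this gives $V_\rho^{\rm ipw}\le\kappa V_\rho$.

To prove (13), condition on $W$ and write $n=N$. The case $n=1$ is trivial, so let $n\ge2$. Represent the $r(Z_i)$ as a nondecreasing function of independent uniform variables $U_i$. Then $\phi(Z_i)=\varphi(U_i)=E(\xi\mid U_i)$ for a nondecreasing $\varphi$. Also $G=\varphi(U)$, where $U=\max_iU_i$, and $EG^2\le nE\xi^2<\infty$.

Put $\zeta=\sum_i\varphi(U_i)U_i^{n-1}$. Since $U$ has density $nu^{n-1}$,
$$
E\zeta\xi=EG^2,\qquad E\zeta^2=E[G^2U^{n-1}]+(1-1/n)(EG)^2 .\tag{14}
$$
By Cauchy–Schwarz, $(EG)^2\le E[G^2(\kappa-U^{n-1})]\cdot E[(\kappa-U^{n-1})^{-1}]$. Moreover,
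$$
\Big(1-\frac1n\Big)E\frac1{\kappa-U^{n-1}}=\int_0^1\frac{(n-1)u^{n-1}}{\kappa-u^{n-1}}\,du\le\int_0^1\frac{(n-1)u^{n-2}}{\kappa-u^{n-1}}\,du=\log\frac\kappa{\kappa-1}=1 .
$$
Hence $E\zeta^2\le\kappa EG^2$. It follows that $(EG^2)^2=(E\zeta\xi)^2\le\kappa\,EG^2\,E\xi^2$, which is (13).

For sharpness, omit $W$ and let $X_i=U_i$. Now set $\varphi(u)=c_n/(\kappa-u^{n-1})$, with $c_n$ chosen so that $G=\varphi(U)$ has mean one. Let $Q$ have density $n\varphi(u)u^{n-1}$. Giving weight $G$ to the unit with the largest $X_i$ is a balancing rule, so $V_1\le EG^2$. The propensity weights have total $\zeta$, so the second identity in (14) gives
$$
V_1^{\rm ipw}=\kappa EG^2-c_n+1-1/n .
$$
As $n\to\infty$, $U^{n-1}$ converges in law to a uniform variable, so $c_n\to1$. Since $EG^2\ge1$, the ratio $V_1^{\rm ipw}/V_1$ tends to $\kappa$.

(c) Omit $W$, let $X$ be binary, and let $Q=\delta_1$. With probability $1/(n+1)$, all $n$ units of a control cluster have $X=1$. Otherwise exactly one does. Put $\theta=n/(n+1)$.

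By convexity, an optimal rule gives a common weight $a$ to the ones in clusters of the first kind, and a weight $b$ to the one in clusters of the second kind. Balance requires $\theta(a+b)=1$, and the cost is $\theta(\Delta a^2+b^2)$. The minimum cost is $\Delta/\{\theta(\Delta+1)\}$. Propensity weighting has $a=b$, at cost $(\Delta+1)/(4\theta)$. ∎

## C Proofs for Section 4

Let $\alpha(w,x)$ be $R(w)$ times the density of $Q(\cdot\mid w)$. Define the oracle weights
$$
\gamma^\circ_{\ell i}=\frac{\alpha(Z_{\ell i})}{n\,\pi_\ell(X_{\ell i})}\le\frac{L^4}n .
$$
They satisfy $EQ_{\gamma^\circ}=Q$. They depend on the unobserved $\pi_\ell$, which is harmless because we use them only to bound the minimum in (2) or (6).

The next lemma shows that a small relative change to $\gamma^\circ$ achieves the best possible order of imbalance. For independent points and signed weights, Krieg and Sonnleitner (2024) obtain quadrature rates that are likewise free of logarithms.

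**Lemma 4.** *Under Assumption 3, for each $\eta\in(0,1)$ there are feasible weights $\tilde\gamma\le2L^4/n$ with $E\operatorname{imb}(\tilde\gamma)^2\le C_\eta h^{2s}$. Outside an event of probability at most $C_\eta h^{2s}$, they satisfy $|\tilde\gamma_{\ell i}-\gamma^\circ_{\ell i}|\le\eta\gamma^\circ_{\ell i}$ for all units.*

*Proof.* Constants here may depend on $\eta$.

*Step 1: correction on one cube.* Let $B$ be a dyadic cube of side $t$. Let $\phi_B$ be the vector of monomials of degree less than $s$, in the coordinates that rescale $B$ to $[0,1]^d$, set to zero outside $B$. Its entries lie in $[0,1]$ and include $1_B$. The density of $Q$ lies in $[L^{-2},L^2]$, so $t^{-d}Q(\phi_B\phi_B^\top)\succeq cI$.

Call $B$ *good* if all entries of $(Q_{\gamma^\circ}-Q)\phi_B\phi_B^\top$ and $(\hat Q-Q)\phi_B\phi_B^\top$ are at most $\delta t^d$ in absolute value. If $\delta=\delta(\eta)$ is small enough, then on a good cube the vector
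$$
\beta_B=\{Q_{\gamma^\circ}(\phi_B\phi_B^\top)\}^{-1}(\hat Q-Q_{\gamma^\circ})\phi_B
$$
exists and satisfies $\sup|\beta_B^\top\phi_B|\le\eta$. The weights $\gamma^\circ(1+\beta_B^\top\phi_B)$ are then nonnegative and balance $\phi_B$ exactly. A good cube also has $\hat Q(B)\le Ct^d$.

*Step 2: most cubes are good.* Each entry above is the centered mean of i.i.d. cluster contributions $S$ with $0\le S\le L^4N_B/n$, where $N_B$ counts the cluster's units in $B$. This count is zero unless $W$ lies in the projection of $B$, which has probability at most $Lt^p$. Given $(W,\pi)$, it is binomial with mean at most $Lnt^q$.

Put $a=\max(1,nt^q)$. Since $e^{1/a}-1\le2/a$ and $nt^q/a\le1$,
$$
E(e^{N_B/a}-1)\le Lt^p\{\exp(2Lnt^q/a)-1\}\le Cnt^d/a .
$$
Using $x^j\le j!\,(e^x-1)$, we obtain $ES^j\le j!\,\mu\,b^{j-1}$ for all $j\ge2$, with $\mu=Ct^d$ and $b=L^4a/n$.

Under this moment condition, Bernstein's inequality (Boucheron et al., 2013, Section 2.8) bounds the probability that a mean of $m$ terms deviates by more than $x$ by $2\exp\{-mx^2/(4\mu b+2bx)\}$. Take $x=\delta t^d$, and recall that $m/m'$ is bounded. For $t\ge h$ we obtain
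$$
P(B\text{ is not good})\le C\exp\{-c\min(mt^p,\,mnt^d)\}\le Ce^{-ct/h}.\tag{15}
$$

*Step 3: an adaptive partition.* If $[0,1]^d$ is not good, set $\tilde\gamma=1/n$, which has imbalance at most 2. By (15), this happens with probability at most $Ce^{-c/h}\le Ch^{2s}$.

Otherwise, start from $[0,1]^d$. Split a cube of side $t$ into its $2^d$ children whenever $t\ge2h$ and all the children are good. The terminal cubes are good and form a partition. Apply the correction of Step 1 on each of them to obtain $\tilde\gamma$. These weights are feasible, since $Q_{\tilde\gamma}(B)=\hat Q(B)$ on every terminal cube.

On a cube of side $t_B$, a function with $\|g\|\le1$ is within $Ct_B^s$ of a polynomial of degree less than $s$. Summing over the terminal cubes and using Jensen's inequality gives
$$
\operatorname{imb}(\tilde\gamma)^2\le C\Big\{\sum_Bt_B^s\,\hat Q(B)\Big\}^2\le C\sum_Bt_B^{2s+d}.
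$$
Terminal cubes of side less than $2h$ contribute at most $Ch^{2s}$. A terminal cube of side $t\ge2h$ has a child that is not good, and there are $t^{-d}$ dyadic cubes of that side. By (15), the expected contribution of these cubes is at most
$$
C\sum_{t\ge2h,\ t\text{ dyadic}}t^{2s}e^{-ct/(2h)}\le Ch^{2s}.\qquad∎
$$

**Proof of Theorem 4.**

*Upper bound.* The weights of Lemma 4 with $\eta=1/2$ have $\|\tilde\gamma_\ell\|_\rho^2\le C(\rho+1/n)$. Compare them with $\hat\gamma$ in (2), and use (1).

*Variance term of the lower bounds.* Apply Lemma 2 with $g\equiv1$, for which $\|g(\mathbf Z)\|_*^{-2}=\rho+(1-\rho)/n$. Constants are unrestricted in $\mathcal M$, so we may let $\delta\to\infty$. For every design law this gives
$$
\mathcal R(\hat\mu)\ge\frac{\sigma^2}{m}\Big(\rho+\frac{1-\rho}n\Big)\ge\frac{\sigma^2(\rho+1/n)}{2m}.
$$

*Bias term in (a).* Fix a nonzero smooth function $b\ge0$ with compact support inside $(0,1)^d$. For a dyadic cube $B$ of side $t$, let $b_B$ be $ct^s$ times the copy of $b$ rescaled to $B$. For small $c$, any sum of terms $\pm b_B$ over distinct cubes of side $t$ has Hölder norm at most one. Also $Qb_B\ge ct^{s+d}$.

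Take a dyadic $t\in[h/4,h/2]$. The control units occupy at most $\min(mn,\,mt^{-q})\le t^{-d}/2$ cubes. Let $f_0$ be the sum of $b_B$ over the unoccupied cubes. The functions $f_0$ and $-f_0$ produce the same control outcomes. So every estimator has conditional worst-case risk at least $(\hat Qf_0)^2$, and all weights have imbalance at least $\hat Qf_0$. The treated clusters are independent of $f_0$, so $E(\hat Qf_0)^2\ge E(Qf_0)^2\ge ch^{2s}$.

*Bias term in (b).* We use a prior with matched moments, a device applied to related functionals by Robins et al. (2009) and Aronow and Lopatto (2026). Fix an integer $J$ with $\epsilon(J+1-d)\ge d$.

By Lagrange interpolation at $J+1$ distinct points $x_i\in[1/2,3/2]$, there are numbers $l_i$ such that $\sum_il_iF(x_i)=F(0)$ for all polynomials $F$ of degree at most $J$. Put $\beta=1/\sum_i|l_i|$. Let $(\tau,\omega)$ equal $(x_i,\operatorname{sign}l_i)$ with probability $\beta|l_i|$. Then
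$$
E[\omega F(\tau)]=\beta F(0)\qquad\text{whenever }\deg F\le J.\tag{16}
$$
Let $t=uh$ be dyadic, with $c_0h^\epsilon/2\le u\le c_0h^\epsilon$ for a small constant $c_0$.

Suppose first that $h=(mn)^{-1/d}$. Group the cubes of side $t$ into pairs $(B_j,B_j')$ whose two members have the same projection on $\mathcal W$. Draw independent copies $(\tau_j,\omega_j)$ of $(\tau,\omega)$, and an independent uniform sign $\iota$. Given these, specify the model as follows.

- In the treated arm, $W$ and $\pi$ are uniform.
- In the control arm, $W$ is uniform. The density $\pi(x)$ equals $\tau_j$ when $(W,x)\in B_j$, and equals $2-\tau_j$ when $(W,x)\in B_j'$.
- The regression function is $f=\iota\sum_j\omega_jb_{B_j}$, and the errors are zero.

Every realization satisfies Assumptions 1 and 3.

Let $a_j$ and $a_j'$ count the control units in $B_j$ and $B_j'$. Let $\Omega$ be the event that $a_j+a_j'\le J$ for all $j$. We take a union bound over pairs of cubes and over sets of $J+1$ units, grouped by the number $i$ of clusters they come from. Since $mh^p\ge1$ and $mnh^d=1$,
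$$
P(\Omega^c)\le C_Jt^{-d}\sum_{i=1}^{J+1}(mt^p)^i(nt^q)^{J+1}\le C_J\,h^{-d}u^{J+1-d}.
$$
For small $c_0$, this is at most $1/2$. For small $c_0$ it is also true that at least half of the $B_j$ are unoccupied, because $mn=u^dt^{-d}$.

The likelihood of the design is $\prod_j\tau_j^{a_j}(2-\tau_j)^{a_j'}$. Given $\mathcal D$, the pairs $(\tau_j,\omega_j)$ and the sign $\iota$ are therefore still independent. On $\Omega$, (16) gives
$$
E(\omega_j\mid\mathcal D)=0\ \text{ if }a_j\ge1,\qquad E(\omega_j\mid\mathcal D)=\frac{\beta\,2^{a_j'}}{E(2-\tau)^{a_j'}}\ge\beta\ \text{ if }a_j=0 .
$$

The outcomes are determined by $\mathcal D$ and the products $\iota\omega_j$ for $a_j\ge1$. On $\Omega$, these products are uniform signs, conditionally independent of $\iota$ and of the remaining $\omega_j$. Even if they are revealed, the unknown part of $\tilde\mu_0$ is $\iota\sum_{a_j=0}\omega_j\hat Qb_{B_j}$. This has conditional mean zero and conditional variance at least $\beta^2(\sum_{a_j=0}\hat Qb_{B_j})^2$.

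Now average over the treated covariates and use Jensen's inequality. The Bayes risk is at least $c\beta^2t^{2s}P(\Omega)\ge c_\epsilon h^{2s(1+\epsilon)}$.

Suppose instead that $h=m^{-1/p}$. Use the same construction with cubes and bumps in $[0,1]^p$. Take $\pi$ uniform, let the control density of $W$ equal $\tau_j$ on $B_j$ and $2-\tau_j$ on $B_j'$, and let $a_j$ and $a_j'$ count clusters. Then
$$
P(\Omega^c)\le t^{-p}(2mt^p)^{J+1}\le C_Jh^{-d}u^{J+1-d},
$$
and at most $m=u^pt^{-p}$ cubes are occupied. The posterior calculation is unchanged. ∎

**Proof of Theorem 5.** (a) Let $\chi:\mathcal X\to\mathcal K$ be the feature map of $k$, which is bounded and continuous. Define
$$
u_\ell(\gamma)=\sum_i\gamma_{\ell i}\chi(X_{\ell i}),\qquad u^\circ(w)=\int\alpha(w,x)\chi(x)\,dx .
$$
The penalty in (6) is $\lambda\,\mathbb P_m\{|\gamma|^2+\|u(\gamma)\|_{\mathcal K}^2\}$.

Given $(W_\ell,\pi_\ell)$, the vector $u_\ell(\gamma^\circ)$ is a mean of $n$ bounded i.i.d. vectors with expectation $u^\circ(W_\ell)$. The weights of Lemma 4 always satisfy $|\tilde\gamma_\ell|^2\le C/n$ and $\|u_\ell(\tilde\gamma)\|_{\mathcal K}\le C$. With probability tending to one, they also satisfy $\|u_\ell(\tilde\gamma)-u_\ell(\gamma^\circ)\|_{\mathcal K}\le C\eta$ for all $\ell$, with $C$ free of $\eta$. By (5), $mE\operatorname{imb}(\tilde\gamma)^2\to0$. Letting $\eta\to0$, we find that the minimum $\Lambda_m$ of (6) obeys
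$$
\limsup E\Lambda_m\le\lambda\,E\|u^\circ(W)\|_{\mathcal K}^2 .\tag{17}
$$

In particular, $E\operatorname{imb}(\check\gamma)^2\to0$. The measures $Q_{\check\gamma}$ are probability measures, and Hölder functions are dense in $C(\mathcal Z)$. Hence $EQ_{\check\gamma}g\to Qg$ for every continuous $g$.

Take a continuous map $y:\mathcal W\to\mathcal K$, and put $g(w,x)=\langle y(w),\chi(x)\rangle$. Then $Q_{\check\gamma}g=\mathbb P_m\langle u(\check\gamma),y(W)\rangle$ and $Qg=E\langle u^\circ(W),y(W)\rangle$. Expanding the square and using (17),
$$
\begin{aligned}
E\Big[\frac m\lambda\operatorname{imb}(\check\gamma)^2+\mathbb P_m|\check\gamma|^2+\mathbb P_m\|u(\check\gamma)-y(W)\|_{\mathcal K}^2\Big]&=\frac{E\Lambda_m}\lambda-2EQ_{\check\gamma}g+E\|y(W)\|_{\mathcal K}^2\\
&\le E\|u^\circ(W)-y(W)\|_{\mathcal K}^2+o(1).
\end{aligned}
$$
Continuous maps are dense in $L^2(P_W;\mathcal K)$. Letting $y\to u^\circ$ gives
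$$
mE\operatorname{imb}(\check\gamma)^2\to0,\qquad E\,\mathbb P_m|\check\gamma|^2\to0,\qquad E\,\mathbb P_m\|u(\check\gamma)-u^\circ(W)\|_{\mathcal K}^2\to0 .\tag{18}
$$
The last limit implies that, for every $\beta\in\mathcal K$,
$$
E\,\mathbb P_m\Big\{\sum_i\check\gamma_i\beta(X_i)-\int\alpha(W,x)\beta(x)\,dx\Big\}^2\to0 .\tag{19}
$$

Choosing $\beta\in\mathcal K$ with $\beta\ge1$ shows that $E\,\mathbb P_m\check\Gamma^2$ is bounded. Since the weights are nonnegative, (19) then extends by density to every continuous $\beta$. It follows that
$$
E\,\mathbb P_m\sum_{i,j}\check\gamma_i\check\gamma_jK(W,X_i,X_j)\to V(K)
$$
whenever $K$ is a finite sum of continuous products $\beta_0(w)\beta_1(x)\beta_2(x')$. Such sums are uniformly dense by the Stone–Weierstrass theorem. Replacing $K$ by $K'$ changes each side by at most $C\sup|K-K'|$, so the limit holds for every continuous $K$. By (18), the squared bias and the $\varsigma^2$ term contribute $o(1/m)$ to the risk, uniformly in $f$.

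(b) We may assume $V(K)>0$. For a polynomial $a(w,x)$, put
$$
g(w,x)=\int K(w,x,x')\,a(w,x')\,dx',\qquad I(w)=\iint K(w,x,x')\,a(w,x)\,a(w,x')\,dx\,dx' .
$$
The assumption on $K$ gives $\|g\|<\infty$.

Let $\Sigma$ be the covariance matrix (7) of a cluster. By Cauchy–Schwarz for the kernel $K(W,\cdot,\cdot)$, every $y\in\mathbb R^n$ satisfies $\{y^\top g(\mathbf Z)\}^2\le I(W)\,y^\top\Sigma y$. Hence $g(\mathbf Z)=\Sigma^{1/2}u$ for some $u$ with $|u|^2\le I(W)$.

As in the proof of Theorem 1(a), Lemma 2 and Fatou's lemma give the lower bound $(Qg)^2/EI(W)$. Now let $a\to\alpha$ in $L^2$. Both $Qg$ and $EI(W)$ tend to $V(K)$. ∎

**Proof of Corollary 2.** In both settings, $\mathbb P_m(\Gamma-\Gamma^*)^2=o_p(1)$ for i.i.d. square-integrable variables $\Gamma^*_\ell$ with a fixed law. In the first setting this is (9). In the second it is (19) with $\beta\equiv1$ and $\Gamma^*=R(W)$.

It follows that $\mathbb P_m\Gamma^2=O_p(1)$ and $\max_\ell\Gamma_\ell^2/m=o_p(1)$. By Minkowski's inequality,
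$$
\frac1{m^2}\sum_\ell E\{(\gamma_\ell^\top\varepsilon_\ell)^4\mid\mathcal D\}\le\frac C{m^2}\sum_\ell\Gamma_\ell^4=o_p(1).
$$
Conditionally on $\mathcal D$, Lyapunov's theorem gives $\sqrt{m/v}\ \mathbb P_m\gamma^\top\varepsilon\Rightarrow N(0,1)$. Chebyshev's inequality gives $\mathbb P_m(\gamma^\top\varepsilon)^2-v=o_p(1)$. By the triangle inequality,
$$
\big|\hat v^{1/2}-\{\mathbb P_m(\gamma^\top\varepsilon)^2\}^{1/2}\big|\le\sup|\hat f-f|\,(\mathbb P_m\Gamma^2)^{1/2}=o_p(1),
$$
so $\hat v/v\to1$ in probability.

Finally, the bias is at most $\operatorname{imb}(\gamma)$, which is $o_p(m^{-1/2})$ by Theorem 1(b) or Theorem 5(a). Slutsky's theorem completes the proof. ∎
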